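\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\reg}{reg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\pinv}{p^{\mathrm{inv}}}
\newcommand{\pres}{p^{\mathrm{res}}}
\newcommand{\rinv}{r^{\mathrm{inv}}}
\newcommand{\rres}{r^{\mathrm{res}}}
\newcommand{\Sinv}{\mathcal{S}^{\mathrm{inv}}}
\newcommand{\Sres}{\mathcal{S}^{\mathrm{res}}}
\newcommand{\hSinv}{\hat{\mathcal{S}}^{\mathrm{inv}}}
\newcommand{\hSres}{\hat{\mathcal{S}}^{\mathrm{res}}}
\newcommand{\Cb}{\hat{\mathcal{C}}^{\beta}}
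\newcommand{\Cd}{\hat{\mathcal{C}}^{\delta}}
\newcommand{\Soff}{\hat{\Sigma}_{[-T_0]}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{setting}{Setting}

\begin{document}

\title{A short proof of the regret bound for ISD-linUCB}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear bandits whose parameter drifts only inside an unknown subspace. Lazzaretto, Peters and Pfister introduced the algorithm ISD-linUCB for this problem and showed that, given enough offline data, its regret is governed by the dimension of that subspace. We give a short, self-contained proof of their main theorem. A trace inequality shows that the dimension of the invariant subspace is redundant in their bound, so a Euclidean estimate is enough for the offline phase. That phase then enters the online analysis through a single error vector. The proof needs no oracle algorithms and no matrix concentration. It also provides computable confidence radii that improve the offline term of the bound by the square root of the residual dimension.
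\end{abstract}

\section{Introduction}

In a linear contextual bandit, a learner repeatedly sees a context, picks an action and collects a noisy reward whose mean is linear in a $p$-dimensional feature vector. If the linear parameter is fixed, upper confidence bound methods such as LinUCB have regret $\Ot(p\sqrt T)$ after $T$ rounds \citep{dani,abbasi}. If it drifts, the usual remedy is to forget old observations by means of windows, discounting or restarts \citep{cheung,russac,zhao}.

\citet{lpp}, henceforth LPP, point out that forgetting is wasteful when the drift is confined to a subspace of dimension $\pres$. Their algorithm, ISD-linUCB, uses $T_0$ offline observations to estimate this subspace and the remaining $\pinv=p-\pres$ invariant coordinates of the parameter. Their main result (Theorem~3 of LPP) bounds its regret by
\begin{equation}\label{eq:lpp}
\Ot\left(\sqrt T\left(\pres+\pres\sqrt{\tfrac{T}{\lambda_0T_0}}\left(\sqrt{\pinv}+\sqrt{\max\{\lambda_0,\tfrac1{\lambda_0}\}}\right)\right)\right),
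\end{equation}
where $\lambda_0$ is a lower bound on the eigenvalues of the offline second moment matrix. Their proof, the only one we know of, builds on the analyses of two oracle algorithms and bounds each part of each estimation error separately in an inverse-covariance norm. It imports a self-normalized martingale bound, the matrix Hoeffding inequality and the elliptical potential lemma.

Two observations shorten the argument. First, if the features have norm at most $L$, taking a trace gives $p\lambda_0\le L^2$. The term $\sqrt{\pinv}$ in \eqref{eq:lpp} is therefore at most $L$ times its neighbor, and there is no need to track the dimension or the covariance structure of the invariant subspace. It suffices to bound the Euclidean norm of one sum, which does not involve the estimated subspaces. Second, optimism can be applied at the \emph{center} of the invariant confidence set. All offline errors then merge into one vector, which perturbs the classical LinUCB argument like a small misspecification of the rewards. The way to handle such a perturbation is due to \citet{lsw} and \citet{zanette}; Appendix~\ref{app:related} gives further credits.

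This paper makes two contributions.
\begin{enumerate}[(i)]
\item We prove \eqref{eq:lpp} with the failure probability stated by LPP, including the existence of valid confidence sets. The only probabilistic result we quote is the maximal inequality for nonnegative supermartingales.
\item The same proof gives computable radii for which the regret is $\Ot\big(\pres\sqrt T+\sqrt{\pres}\,T/(\lambda_0\sqrt{T_0})\big)$.
\end{enumerate}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $[-n]=\{-n,\dots,-1\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. A norm without subscript is the Euclidean norm of a vector or the operator norm of a matrix. As in LPP, $\Ot$ hides logarithmic factors (here in $p,T,T_0$) and the constants $L,M,\sigma,\lambda,c>0$ introduced below. The hidden factors are deterministic. We take $T,T_0\ge2$.

\section{Problem setting}

In round $t$ the learner observes a context $X_t$, chooses $a_t$ from a finite set $\mathcal A$ and receives
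\[
R_t=\varphi_t^\top\gamma_{0,t}+\epsilon_t,\qquad \varphi_t\coloneqq\varphi(X_t,a_t)\in\R^p .
\]
The known feature map satisfies $\|\varphi(X_t,a)\|\le L$ for all $a$, and the unknown parameters satisfy $\|\gamma_{0,t}\|\le M$. The noise is $\sigma$-sub-Gaussian given everything the learner has seen before $R_t$: conditionally on that information, $\E[e^{s\epsilon_t}]\le e^{s^2\sigma^2/2}$ for all $s\in\R$. Rounds $t\in[-T_0]$ are offline and rounds $t\in[T]$ are online.

\begin{assumption}[Invariant subspace decomposition]\label{ass:isd}
The space $\R^p$ is the orthogonal sum of subspaces $\Sinv$ and $\Sres$, of dimensions $\pinv$ and $\pres\ge1$, with orthogonal projections $P$ and $Q$, such that
\begin{enumerate}[i)]
\item $\gamma_{0,t}=\beta+\delta_t$ for all $t$, with $\beta\in\Sinv$ fixed and $\delta_t\in\Sres$;
\item the vectors $\alpha_t\coloneqq P\varphi_t\varphi_t^\top\delta_t$, $t\in[-T_0]$, satisfy $\E[\alpha_t\mid\alpha_s,\ s<t]=0$.
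\end{enumerate}
\end{assumption}

By orthogonality, $\|\beta\|\le M$ and $\|\delta_t\|\le M$. LPP express ii) by saying that the two projections of the features are uncorrelated. Their proof uses this in the form that the $\alpha_t$ are centered and independent, which implies ii). We need ii) only to construct confidence sets (see also Appendix~\ref{app:example}). We do not need their requirement that $\Sinv$ be maximal.

\begin{setting}\label{set:main}
Assumption~\ref{ass:isd} holds, the sample $(\varphi_t,R_t)_{t\in[-T_0]}$ is available before round $1$, and the parameter takes a single value $\gamma=\beta+\delta$ during the online rounds.
\end{setting}

The quantity to be bounded with high probability is
\[
\Reg_T\coloneqq\sum_{t\in[T]}\reg_t,\qquad \reg_t\coloneqq\max_{a\in\mathcal A}\varphi(X_t,a)^\top\gamma-\varphi_t^\top\gamma\le2LM .
\]

\subsection{A concentration inequality for both phases}

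The following lemma is a form of the method of mixtures \citep{pena}. Case (a) is Theorem~1 of \citet{abbasi}, and case (b) uses the supermartingale of \citet[Lemma~B.1]{bercu}. We include its proof, with all the others, in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:mix}
Let $(\xi_t,A_t)_{t\in[N]}$ be vectors and matrices adapted to a filtration $(\G_t)$, of one of two kinds:
\begin{enumerate}[(a)]
\item $\xi_t=x_t\epsilon_t$ and $A_t=\sigma^2x_tx_t^\top$, where $\epsilon_t$ is $\sigma$-sub-Gaussian given $\G_{t-1}$ and $x_t$;
\item $\xi_t$ is bounded, $\E[\xi_t\mid\G_{t-1}]=0$ and $A_t=\xi_t\xi_t^\top+\E[\xi_t\xi_t^\top\mid\G_{t-1}]$.
\end{enumerate}
Put $S_t=\sum_{s\le t}\xi_s$ and $W_t=\sum_{s\le t}A_s$, and fix $\mu>0$ and $\eta\in(0,1)$. With probability at least $1-\eta$,
\[
\|S_t\|^2_{(\mu I+W_t)^{-1}}\le\log\det(I+W_t/\mu)+2\log(1/\eta)\qquad\text{for all }t\in[N].
\]
If moreover $\tr W_N\le\mu$, then $\|S_N\|^2\le2\mu(1+2\log(1/\eta))$ on the same event.
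\end{lemma}

\section{ISD-linUCB algorithm}

From the offline sample, the algorithm estimates the decomposition by a pair of orthogonal complements $(\hSinv,\hSres)$, with projections $\hat P$ and $\hat Q$. Let $\Delta\coloneqq\|\hat P-P\|=\|\hat Q-Q\|$. For a regularization parameter $\lambda>0$, let
\[
\Soff\coloneqq\sum_{t\in[-T_0]}\varphi_t\varphi_t^\top,\qquad
\hat\Sigma_t\coloneqq\lambda I+\sum_{s\in[t]}\varphi_s\varphi_s^\top .
\]
The next two assumptions are those of LPP. Nothing else is required of the subspace estimator.

\begin{assumption}\label{ass:eig}
Almost surely $\Soff\succeq\lambda_0T_0I$, where $\lambda_0>0$.
\end{assumption}

\begin{assumption}\label{ass:sub}
The space $\hSres$ has dimension $\pres$, and for every $\eta\in(0,1)$ we have $\Delta\le c\sqrt{\log(p/\eta)/T_0}$ with probability at least $1-\eta$.
\end{assumption}

We use only $\eta=1/T_0$, and set $\bar\Delta\coloneqq c\sqrt{\log(pT_0)/T_0}$. The two components are fitted by least squares:
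\begin{align}
\hat\beta&\coloneqq\argmin_{z\in\hSinv}\sum_{t\in[-T_0]}(R_t-\varphi_t^\top z)^2,\label{eq:beta}\\
\hat\delta_t&\coloneqq\argmin_{z\in\hSres}\Big\{\sum_{s\in[t-1]}\big(R_s-\varphi_s^\top(\hat\beta+z)\big)^2+\lambda\|z\|^2\Big\}.\label{eq:delta}
\end{align}
Given radii $\rinv,\rres_t\ge0$, which may depend on past data, the confidence sets are
\[
\Cb\coloneqq\{z\in\hSinv:\|z-\hat\beta\|_{\Soff}\le\rinv\},\qquad
\Cd_t\coloneqq\{z\in\hSres:\|z-\hat\delta_t\|_{\hat\Sigma_{t-1}}\le\rres_t\},
\]
and the algorithm plays
\[
a_t\in\argmax_{a\in\mathcal A}\ \max_{z\in\Cb\oplus\Cd_t}\varphi(X_t,a)^\top z .
\]
The offline estimates are computed once. This is the version analyzed by LPP, whose pseudocode also has an option to refresh them online.

\section{Regret analysis}

We first reduce the offline errors to one number, then bound the two estimation errors, and finally bound the regret.

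\subsection{Accounting for the offline errors}

Taking traces in Assumption~\ref{ass:eig} gives $p\lambda_0\le L^2$. Hence
\begin{equation}\label{eq:trace}
\sqrt{\pinv}\le\frac{L}{\sqrt{\lambda_0}}\qquad\text{and}\qquad\frac1{\sqrt{T_0}}\le L^2\omega,\qquad\text{where }\ \omega\coloneqq\frac1{\lambda_0\sqrt{T_0}} .
\end{equation}
In particular $\bar\Delta=\Ot(\omega)$. The expression inside \eqref{eq:lpp} is at least $\pres\sqrt T+\pres T\omega$, so this is the rate to aim for.

Since $Q\beta=0$, $P\delta=0$ and $\hat Qv=0$ for $v\in\hSinv$, the definition of $\Delta$ gives
\begin{equation}\label{eq:leak}
\|\hat Q\beta\|\le M\Delta,\qquad\|\hat P\delta\|\le M\Delta,\qquad\|Qv\|\le\Delta\|v\|\quad(v\in\hSinv).
\end{equation}
We compare the true parameter with $\hat\beta+\hat Q\delta$, and define
\[
h\coloneqq\gamma-(\hat\beta+\hat Q\delta)=\beta-\hat\beta+\hat P\delta,\qquad\zeta\coloneqq\|\hat\beta-\beta\|+M\Delta .
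\]
By \eqref{eq:leak} and Assumption~\ref{ass:eig},
\begin{equation}\label{eq:zeta}
\|h\|\le\zeta\le\frac{\|\hat\beta-\hat P\beta\|_{\Soff}}{\sqrt{\lambda_0T_0}}+2M\Delta .
\end{equation}
The offline errors affect the rest of the analysis only through $\zeta$.

\subsection{Estimating the two components}

\begin{lemma}\label{lem:off}
In Setting~\ref{set:main}, under Assumptions~\ref{ass:eig} and~\ref{ass:sub}, with probability at least $1-3/T_0$ we have $\Delta\le\bar\Delta$ and
\[
\|\hat\beta-\hat P\beta\|_{\Soff}\le\kappa\coloneqq\frac{2L}{\sqrt{\lambda_0}}\Big((\sigma+LM)\sqrt{1+2\log T_0}+LM\bar\Delta\sqrt{T_0}\Big)=\Ot(\lambda_0^{-1/2}).
\]
On this event $\zeta\le\bar\zeta\coloneqq\kappa/\sqrt{\lambda_0T_0}+2M\bar\Delta=\Ot(\omega)$.
\end{lemma}

For the residual component, let $b_t$ be the usual LinUCB radius in dimension $\pres$:
\[
D_t\coloneqq\pres\log\Big(1+\frac{tL^2}{\lambda\pres}\Big),\qquad b_t\coloneqq\sigma\sqrt{D_t+2\log T}+\sqrt\lambda M=\Ot(\sqrt{\pres}).
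\]

\begin{lemma}\label{lem:on}
In Setting~\ref{set:main}, under Assumptions~\ref{ass:eig} and~\ref{ass:sub} and for any radii, with probability at least $1-1/T$,
\[
\|\hat\delta_t-\hat Q\delta\|_{\hat\Sigma_{t-1}}\le b_t+L\sqrt t\,\zeta\qquad\text{for all }t\in[T].
\]
\end{lemma}

Both lemmas follow by differentiating the least squares objective in the direction of the error and applying Cauchy--Schwarz and Lemma~\ref{lem:mix}; see Appendix~\ref{app:est}.

\subsection{Complete regret analysis}

The next bound holds on every sample path. It does not require $\Cb$ to contain anything but its own center.

\begin{lemma}\label{lem:reg}
In Setting~\ref{set:main}, under Assumptions~\ref{ass:eig} and~\ref{ass:sub}, if $\hat Q\delta\in\Cd_t$ for all $t\in[T]$, then
\[
\Reg_T\le LT\Big(2\zeta+\frac{\rinv}{\sqrt{\lambda_0T_0}}\Big)+2\Big(LM+\max_{t\in[T]}\rres_t\Big)\sqrt{2TD_T}.
\]
\end{lemma}

The theorem of LPP concerns radii of the orders given in their Lemmas~2 and~3. Specifically, their Appendix~C.3 takes an invariant radius that is $\Ot(\sqrt{\pinv}+\lambda_0^{-1/2})$ when $\Delta\le\bar\Delta$ and, at confidence level $1/T$, the residual radius\footnote{LPP write $\hat\rho$ for these bounds on the norms in the proofs of their lemmas, and $\sqrt{\hat\rho}$ in the proof of their theorem. We use them as radii, as the latter proof does.}
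\begin{equation}\label{eq:lppradius}
\rres_t=b_t+L\sqrt{\pres t}\,\zeta .
\end{equation}
We call radii \emph{admissible} if, whenever $\Delta\le\bar\Delta$,
\[
\rinv=\Ot\big(\sqrt{\pinv}+\lambda_0^{-1/2}\big)\qquad\text{and}\qquad\max_{t\in[T]}\rres_t=\Ot\big(\sqrt{\pres}+\sqrt{\pres T}\,(\zeta+\omega)\big).
\]
By \eqref{eq:trace}, this includes all radii of the orders considered by LPP.

\begin{theorem}\label{thm:main}
In Setting~\ref{set:main}, under Assumptions~\ref{ass:eig} and~\ref{ass:sub}, the following hold for ISD-linUCB.
\begin{enumerate}[(i)]
\item Let the radii be admissible. Suppose that $\hat P\beta\in\Cb$ with probability at least $1-\frac4{T_0}$, and that $\hat Q\delta\in\bigcap_{t\in[T]}\Cd_t$ with probability at least $1-(\frac2T+\frac4{T_0})$. Then, with probability at least $1-(\frac2T+\frac9{T_0})$,
\begin{equation}\label{eq:main}
\Reg_T=\Ot\Big(\pres\sqrt T+\frac{\pres\,T}{\lambda_0\sqrt{T_0}}\Big),
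\end{equation}
and in particular the regret is bounded by \eqref{eq:lpp}.
\item The radii $\rinv=\kappa$ and $\rres_t=b_t+L\sqrt t\,\bar\zeta$ satisfy all hypotheses of (i). With them, with probability at least $1-(\frac1T+\frac3{T_0})$,
\[
\Reg_T=\Ot\Big(\pres\sqrt T+\frac{\sqrt{\pres}\,T}{\lambda_0\sqrt{T_0}}\Big).
\]
\item With any admissible $\rinv$ and the residual radius \eqref{eq:lppradius}, the bound \eqref{eq:main} holds with probability at least $1-(\frac1T+\frac3{T_0})$, without any coverage hypothesis.
\end{enumerate}
\end{theorem}

Part (i) is Theorem~3 of LPP. Part (ii) shows that its hypotheses can be met by radii that do not involve the unknown $\Delta$ and $\beta$, and part (iii) covers the specific radii of LPP. No relation between $T$ and $T_0$ is assumed. The bounds also hold for $\E[\Reg_T]$, since the failure events contribute at most $2LMT(\frac2T+\frac9{T_0})=O(1+T\omega)$.

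\section{Conclusions}

For $\pinv=0$ and large $T_0$, Theorem~\ref{thm:main} contains the classical guarantee for LinUCB, so any proof must establish that guarantee. The invariant subspace decomposition adds little to this work: the identity \eqref{eq:offid} for the offline estimator, and the vector $h$ carried through the usual online argument.

Two delicate steps of the original proof also disappear. It applies the self-normalized bound to offline features projected onto $\hSinv$, which need not be predictable because $\hSinv$ depends on the whole sample. Our offline sums do not involve $\hSinv$. It also invokes optimism for $\gamma$, although the confidence sets are built to cover $\hat P\beta+\hat Q\delta$. We invoke it for $\hat\beta+\hat Q\delta$, which lies in their sum.

\appendix

\section{Further related works}\label{app:related}

\paragraph{Invariance and offline data}
The decomposition comes from \citet{isd}. The bandit model, the algorithm and the bound \eqref{eq:lpp} are due to LPP, as is the idea of separating the centered vectors $\alpha_t$ from the terms of order $\Delta$. Offline data are also used to reduce the dimension of an online linear bandit by \citet{tennenholtz} and \citet{kausik}.

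\paragraph{Misspecified linear bandits}
Enlarging the LinUCB bonus to absorb a bounded model error appears in \citet{jin}, \citet[Appendix~E]{lsw} and \citet[Appendix~E]{zanette}. Lemmas~\ref{lem:on} and~\ref{lem:reg} adapt this argument. In particular, the factor $\sqrt{\pres}$ saved in Theorem~\ref{thm:main}(ii) is the one saved by the projection argument of \citet{zanette}. Subspace error is treated as misspecification by \citet{jedra} for low-rank bandits, and parameter drift is treated in this way by \citet{hu}.

\paragraph{Concentration and potentials}
We claim no novelty for Lemma~\ref{lem:mix}. Dimension-free bounds like its last assertion are classical \citep[e.g.,][]{pinelis}. The determinant computation in the proof of Lemma~\ref{lem:reg} is the standard elliptical potential argument \citep{dani,abbasi}.

\section{Regret analysis: proofs}\label{app:proofs}

\subsection{Concentration}

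\begin{proof}[Proof of Lemma~\ref{lem:mix}]
For every fixed vector $u$ we have $\E[\exp(u^\top\xi_t-\frac12u^\top A_tu)\mid\G_{t-1}]\le1$. In case (a) this follows by conditioning on $x_t$. In case (b), the inequality $\cosh y\le e^{y^2/2}$ gives
\[
e^{y-y^2/2}\le2-e^{-y-y^2/2}\le1+y+y^2/2 .
\]
With $y=u^\top\xi_t$ and $q=\E[y^2\mid\G_{t-1}]$, the conditional expectation is thus at most $(1+q/2)e^{-q/2}\le1$.

Hence $\exp(u^\top S_t-\frac12u^\top W_tu)$ is a nonnegative supermartingale starting at $1$. So is its average over $u\sim\mathcal N(0,\mu^{-1}I)$, which by completing the square equals
\[
\det(I+W_t/\mu)^{-1/2}\exp\big(\tfrac12\|S_t\|^2_{(\mu I+W_t)^{-1}}\big).
\]
By Ville's maximal inequality, a nonnegative supermartingale starting at $1$ ever exceeds $1/\eta$ with probability at most $\eta$. This proves the first claim. If $\tr W_N\le\mu$, then $\mu I+W_N\preceq2\mu I$ and $\log\det(I+W_N/\mu)\le\tr W_N/\mu\le1$, which proves the second.
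\end{proof}

\subsection{Estimating the two components}\label{app:est}

\begin{proof}[Proof of Lemma~\ref{lem:off}]
All sums run over $[-T_0]$. Let $Z\coloneqq\sum_t(\varphi_t\epsilon_t+\alpha_t)$ and note that $\|\alpha_t\|\le L^2M$. Apply the last claim of Lemma~\ref{lem:mix}, with $\eta=1/T_0$, to $\varphi_t\epsilon_t$ (case (a), $\mu=\sigma^2L^2T_0$) and to $\alpha_t$ (case (b), $\mu=2L^4M^2T_0$). Together with Assumption~\ref{ass:sub}, this shows that with probability at least $1-3/T_0$,
\[
\Delta\le\bar\Delta\qquad\text{and}\qquad\|Z\|\le2L(\sigma+LM)\sqrt{T_0(1+2\log T_0)} .
\]
Let $v\coloneqq\hat\beta-\hat P\beta\in\hSinv$. The residuals in \eqref{eq:beta} are $R_t-\varphi_t^\top\hat\beta=\epsilon_t+\varphi_t^\top(\delta_t+\hat Q\beta-v)$, and optimality in the direction $v$ says that $\sum_t(v^\top\varphi_t)(R_t-\varphi_t^\top\hat\beta)=0$. Substituting $\varphi_t\varphi_t^\top\delta_t=\alpha_t+Q\varphi_t\varphi_t^\top\delta_t$ and using \eqref{eq:leak}, we get
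\begin{equation}\label{eq:offid}
\|v\|_{\Soff}^2=v^\top Z+(Qv)^\top\sum_t\varphi_t\varphi_t^\top\delta_t+v^\top\Soff\hat Q\beta\le\|v\|\big(\|Z\|+2T_0L^2M\Delta\big).
\end{equation}
Since $\|v\|\le\|v\|_{\Soff}/\sqrt{\lambda_0T_0}$, it follows that $\|v\|_{\Soff}\le\kappa$. Then $\zeta\le\bar\zeta$ by \eqref{eq:zeta}.
\end{proof}

For the online rounds, let $x_t\in\R^{\pres}$ be the coordinates of $\hat Q\varphi_t$ in an orthonormal basis of $\hSres$ chosen before round $1$, and let $V_t\coloneqq\lambda I+\sum_{s\in[t]}x_sx_s^\top$. If $v\in\hSres$ has coordinates $\tilde v$, then
\begin{equation}\label{eq:coord}
v^\top\varphi_s=\tilde v^\top x_s\qquad\text{and}\qquad\|v\|_{\hat\Sigma_t}=\|\tilde v\|_{V_t}.
\end{equation}
The AM--GM inequality for the eigenvalues of $V_t$ gives $\log\det(V_t/\lambda)\le D_t$.

\begin{proof}[Proof of Lemma~\ref{lem:on}]
All sums run over $[t-1]$. By case (a) of Lemma~\ref{lem:mix} with $\mu=\sigma^2\lambda$, with probability at least $1-1/T$,
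\[
\Big\|\sum_sx_s\epsilon_s\Big\|_{V_{t-1}^{-1}}\le\sigma\sqrt{D_t+2\log T}\qquad\text{for all }t\in[T].
\]
Let $v\coloneqq\hat\delta_t-\hat Q\delta\in\hSres$. The residuals in \eqref{eq:delta} are $\epsilon_s+\varphi_s^\top(h-v)$, so optimality in the direction $v$ gives
\begin{align*}
\|v\|^2_{\hat\Sigma_{t-1}}&=\tilde v^\top\sum_sx_s\epsilon_s+\sum_s(v^\top\varphi_s)(\varphi_s^\top h)-\lambda v^\top\hat Q\delta\\
&\le\|v\|_{\hat\Sigma_{t-1}}\Big(\sigma\sqrt{D_t+2\log T}+L\sqrt t\,\zeta+\sqrt\lambda M\Big).
\end{align*}
The inequality is Cauchy--Schwarz in each term. It uses \eqref{eq:coord}, the bound $|\varphi_s^\top h|\le L\zeta$, and the identity $\sum_s(v^\top\varphi_s)^2+\lambda\|v\|^2=\|v\|^2_{\hat\Sigma_{t-1}}$.
\end{proof}

\subsection{Complete regret analysis}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Let $\bar\beta_t\in\Cb$ and $\bar\delta_t\in\Cd_t$ attain the upper confidence bound of $a_t$, and put $w_t\coloneqq\|x_t\|_{V_{t-1}^{-1}}$. The point $\gamma-h=\hat\beta+\hat Q\delta$ lies in $\Cb\oplus\Cd_t$. Hence $\varphi(X_t,a)^\top(\gamma-h)\le\varphi_t^\top(\bar\beta_t+\bar\delta_t)$ for every $a$, and
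\[
\reg_t\le2L\zeta+\varphi_t^\top(\bar\beta_t-\hat\beta)+\varphi_t^\top(\bar\delta_t-\hat Q\delta)\le2L\zeta+\frac{L\rinv}{\sqrt{\lambda_0T_0}}+2\rres_tw_t ,
\]
by Assumption~\ref{ass:eig}, \eqref{eq:coord} and Cauchy--Schwarz. Since $\reg_t\le2LM$ always, the last term may be replaced by $2(LM+\rres_t)\min\{1,w_t\}$. Finally, $\det V_t=(1+w_t^2)\det V_{t-1}$, and $\min\{1,y\}\le2\log(1+y)$ for $y\ge0$. Therefore
\[
\Big(\sum_{t\in[T]}\min\{1,w_t\}\Big)^2\le2T\sum_{t\in[T]}\log(1+w_t^2)=2T\log\det(V_T/\lambda)\le2TD_T .
\]
Summing the bounds on $\reg_t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The radii in all three parts are admissible. By \eqref{eq:trace}, they satisfy $\rinv/\sqrt{\lambda_0T_0}=\Ot(\omega)$ when $\Delta\le\bar\Delta$. So on any event where
\begin{equation}\label{eq:good}
\Delta\le\bar\Delta,\qquad\zeta=\Ot(\omega),\qquad\hat Q\delta\in\Cd_t\ \text{ for all }t\in[T],
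\end{equation}
Lemma~\ref{lem:reg} and admissibility give
\begin{equation}\label{eq:final}
\Reg_T=\Ot\Big(T\omega+\sqrt{\pres T}\,\big(1+\max_{t\in[T]}\rres_t\big)\Big)=\Ot\big(\pres\sqrt T+\pres T\omega\big),
\end{equation}
which is \eqref{eq:main}.

For (i), intersect the two coverage events with $\{\Delta\le\bar\Delta\}$. The failure probabilities sum to at most $\frac2T+\frac9{T_0}$. On the intersection, \eqref{eq:zeta} gives $\zeta\le\rinv/\sqrt{\lambda_0T_0}+2M\bar\Delta=\Ot(\omega)$, so \eqref{eq:good} holds.

For (ii) and (iii), intersect the events of Lemmas~\ref{lem:off} and~\ref{lem:on}, whose failure probabilities sum to at most $\frac1T+\frac3{T_0}$. There $\zeta\le\bar\zeta$, so both choices of $\rres_t$ are at least $b_t+L\sqrt t\,\zeta$, and \eqref{eq:good} holds. This proves (iii) and the residual coverage in (ii). The invariant coverage in (ii) is Lemma~\ref{lem:off}. The sharper rate follows by inserting $\rres_t=\Ot(\sqrt{\pres}+\sqrt T\omega)$ into the middle expression of \eqref{eq:final}.
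\end{proof}

\section{On the decorrelation condition}\label{app:example}

For small valid confidence sets to exist, ``uncorrelated'' has to refer to uncentered moments, as it does in the proofs of LPP and in Assumption~\ref{ass:isd}~ii). Take $p=2$, let $\Sinv=\hSinv$ be the first coordinate axis, and let $\beta=0$. Set $\delta_t=(0,1)^\top$ offline and $\delta=(0,-1)^\top$ online, with no noise. Let $T_0$ be even and let the offline features alternate deterministically between $(1,1)^\top$ and $(0,1)^\top$. All centered covariances vanish, and Assumption~\ref{ass:eig} holds with a constant $\lambda_0$. Yet $\hat\beta=(1,0)^\top$, so $\Cb$ contains $\hat P\beta$ only if $\rinv\ge\sqrt{T_0/2}$. Theorem~\ref{thm:main}(i) assumes coverage and does not use condition ii), so it holds under either reading.

\end{document}
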